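# An Exact Entropy Criterion for Learning the Kernel without Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for learning the kernel yield consistency when the regularization parameter satisfies $n\lambda_n\to\infty$. We determine which entropy bounds on the candidate kernels allow this requirement to be dropped. We consider sets of kernels with unit diagonal whose convex combinations approximate the identity kernel and generate a dense class of functions. Suppose that the uniform entropy of the set is $O(H)$, where
$$\int_{1/n}^{1/\log n}H(\varepsilon)\,d\varepsilon\longrightarrow0 .$$
Then kernel learning with the hinge, $q$-norm or least square loss is Bayes consistent for every distribution with a nonatomic input marginal and every sequence $\lambda_n\to0$. This includes the hard margin SVM and minimum norm interpolation. Conversely, for every nonincreasing $H(\varepsilon)\ge\log(2/\varepsilon)$ that violates the condition, there is such a set with entropy $O(H)$ and bounded Rademacher chaos complexity for which both unregularized methods are inconsistent. The main tool is a chaining argument with positive semidefinite increments.

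**Keywords:** Learning the kernel, entropy integrals, Rademacher chaos, hard margin SVM, benign overfitting

## 1 Introduction

Kernel learning algorithms choose a reproducing kernel together with a classifier. The basic statistical question is how large the set of candidate kernels can be before this extra freedom causes overfitting.

Let $X$ be a standard Borel space, and let $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ be drawn independently from a distribution $\rho$ on $X\times\{\pm1\}$. Write $\rho_X$ for its marginal and $f_\rho(x)=\mathbb E[y\mid x]$. Let $\mathcal R(f)$ be the misclassification error of $\operatorname{sgn}f$, and let $\mathcal R^*$ be the Bayes error.

Throughout, $\mathcal K$ is a set of measurable positive semidefinite kernels with $K(x,x)=1$. We denote by $\overline{\mathcal K}$ the set of pointwise limits of sequences in its convex hull. With $\|\cdot\|_K$ the norm of the reproducing kernel Hilbert space of $K$, put
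$$\|f\|_{\mathcal K}=\inf\{\|f\|_K:K\in\overline{\mathcal K}\}.$$
This satisfies the triangle inequality, because $\|f+f'\|^2_{aK+(1-a)K'}\le\|f\|_K^2/a+\|f'\|_{K'}^2/(1-a)$ (Aronszajn, 1950). The kernel learning scheme (Lanckriet et al., 2004; Micchelli and Pontil, 2005) is
$$\min_f\ \frac1n\sum_{i=1}^n\phi(y_if(x_i))+\lambda\|f\|_{\mathcal K}^2. \tag{1}$$
We consider the losses
$$\phi(t)=(1-t)_+^q\quad(1\le q<\infty)\qquad\text{and}\qquad\phi(t)=(1-t)^2. \tag{2}$$
For $\lambda=0$, scheme (1) means minimizing $\|f\|_{\mathcal K}^2$ subject to zero empirical loss. This is the hard margin SVM for the first group of losses, and minimum norm interpolation for the last.

Ying and Campbell (2010) bounded the generalization gap of (1) by the Rademacher chaos complexity
$$\hat{\mathcal U}_n(\mathcal K)=\mathbb E_\epsilon\sup_{K\in\mathcal K}\Big|\frac1n\sum_{i<j}\epsilon_i\epsilon_jK(x_i,x_j)\Big|,$$
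where the $\epsilon_i$ are independent random signs. They bounded this complexity in turn by the integral of the metric entropy of $\mathcal K$. For the hinge loss their gap has order $((1+\hat{\mathcal U}_n)/(n\lambda))^{1/2}$, which tends to zero only if $n\lambda\to\infty$.

The case $\lambda=O(1/n)$ is different in kind. If $\mathcal K$ contains arbitrarily narrow kernels, then (1) can memorize noisy labels, and for $\lambda=0$ it must do so. We find the exact entropy condition under which this memorization is always harmless. The condition holds whenever the entropy integral of Ying and Campbell converges. Bounded chaos complexity alone is not enough.

Section 2 states the results. Sections 3 and 4 prove a covering theorem and a consistency theorem. Section 5 derives the criterion and the examples, Section 6 discusses earlier work, and Section 7 concludes.

## 2 Main Results

### 2.1 Main Theorems

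For $\mathbf x=(x_1,\dots,x_N)$ let
$$d_{\mathbf x}(K,K')=\Big(\frac1{N^2}\sum_{i<j}|K(x_i,x_j)-K'(x_i,x_j)|^2\Big)^{1/2}.$$
Let $\mathcal N(\mathcal K,d_{\mathbf x},\varepsilon)$ be the covering number, with centers in $\mathcal K$. The *uniform entropy* is
$$H_{\mathcal K}(\varepsilon)=\sup_{N,\mathbf x}\log\mathcal N(\mathcal K,d_{\mathbf x},\varepsilon).$$
This is the entropy of the base set, although (1) optimizes over its convex hull.

Let $\delta(x,t)=\mathbf 1_{x=t}$ be the identity kernel. Its norm is $\|f\|_\delta^2=\sum_xf(x)^2$.

**Definition 1.** *The set $\mathcal K$ is* rich *if $\delta\in\overline{\mathcal K}$ and the functions with $\|f\|_{\mathcal K}<\infty$ are dense in $L^p(\mu)$ for every probability measure $\mu$ on $X$ and every $1\le p<\infty$.*

Any set on $X\subseteq\mathbb R^d$ that contains the Gaussians $e^{-\sigma|x-t|^2}$, $\sigma>0$, is rich (Steinwart and Christmann, 2008, Theorem 4.63).

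A *solution* of (1) is any jointly measurable rule $f_{\mathbf z}$ whose objective is within a deterministic factor $1+o(1)$ of the infimum. For a rich set, this infimum is unchanged if $\overline{\mathcal K}$ is replaced by the convex hull. To see this, mix in a small multiple of $\delta$ and use continuity at positive definite Gram matrices. The results therefore cover classifiers built from finite mixtures of base kernels.

**Definition 2.** *A rich set is* self-regularizing *if $\mathbb E\,\mathcal R(f_{\mathbf z})\to\mathcal R^*$ for every loss in (2), every sequence $0\le\lambda_n\to0$, every $\rho$ with nonatomic $\rho_X$, and every solution $f_{\mathbf z}$.*

**Theorem 1.** *Let $H:(0,1]\to\mathbb R$ be nonincreasing with $H(\varepsilon)\ge\log(2/\varepsilon)$, and consider the condition*
$$\lim_{n\to\infty}\int_{1/n}^{1/\log n}H(\varepsilon)\,d\varepsilon=0. \tag{3}$$

*(i) If (3) holds, every rich set with $H_{\mathcal K}=O(H)$ is self-regularizing.*

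*(ii) If (3) fails, there is a rich set on $[0,1)$ with $H_{\mathcal K}=O(H)$ and $\sup_{n,\mathbf x}\hat{\mathcal U}_n(\mathcal K)<\infty$ that is not self-regularizing. More precisely, if $\rho_X$ is uniform and $\mathbb P(y=1\mid x)=3/4$, every solution with $\lambda=0$ satisfies*
$$\limsup_{n\to\infty}\ \mathbb E\,\mathcal R(f_{\mathbf z})-\mathcal R^*\ge1/40 .$$

Condition (3) follows from $\int_0^1H<\infty$. For $H(\varepsilon)=\varepsilon^{-p}$ near zero, it holds exactly when $p<1$. For $H(\varepsilon)=\varepsilon^{-1}\log^{-a}(1/\varepsilon)$, it holds exactly when $a>1$. Theorem 1 is exact as a condition on entropy; it does not say that each individual set of large entropy fails. It is proved in Section 5 from two further theorems.

The first covers a ball of $\|\cdot\|_{\mathcal K}$ by translated balls of single kernels, without losing a constant factor in either the norm or the diagonal. For a positive definite matrix $L$, write $\|u\|_L^2=u^\top L^{-1}u$. We identify a function with its vector of values on $\mathbf x$.

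**Theorem 2.** *Let $\mathbf x$ consist of $N$ points, let $0<\eta\le1$, and let $\theta\in[1/N,1]$ be a power of two. Suppose that $H_{\mathcal K}$ is finite. There is a set $\mathcal P$ of pairs $(L,w)$, with $L$ positive definite and $w\in\mathbb R^N$, such that*
$$\log|\mathcal P|\le\frac{72N}{\eta^2}\int_{\eta/(12N)}^{\theta}H_{\mathcal K}(\varepsilon)\,d\varepsilon+\frac{e^{H_{\mathcal K}(\theta)}}{\theta}\log\frac{3N}\eta , \tag{4}$$
*and every pair satisfies*
$$\sum_{i=1}^N(L_{ii}-1)_+\le(13\sqrt\theta+9\eta)N. \tag{5}$$
*For every $g$ with $\|g\|_{\mathcal K}^2\le N$, some pair satisfies*
$$\|g-w\|_L^2\le\|g\|_{\mathcal K}^2+17\sqrt\eta\,N. \tag{6}$$

Theorem 2 is proved in Section 3.

The second theorem gives a lower bound for the training objective and shows that every rule approaching this bound is consistent. Fix $q\ge1$ and $c>0$, and define
$$\ell(a)=\frac{(1-a)_+^q}c,\qquad\psi(a)=\min_{s\in\mathbb R}\{\ell(a+s)+s^2\},\qquad v=\inf_f\int\psi(yf(x))\,d\rho,$$
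$$J(g)=\sum_{i=1}^n\ell(y_ig(x_i))+\|g\|_{\mathcal K}^2 .$$
The Moreau envelope $\psi$ is the loss at a point whose margin can be corrected by $s$ at cost $s^2$.

**Theorem 3.** *Suppose that $H_{\mathcal K}$ satisfies (3) and that $\rho_X$ is nonatomic. Let $g=g_{\mathbf z}$ be any measurable rule.*

*(a) We have $J(g)\ge n(v-o_P(1))$.*

*(b) If $J(g)\le n(v+o_P(1))$, then $\mathbb E\,\mathcal R(g)\to\mathcal R^*$.*

Theorem 3 is proved in Section 4. It does not require richness.

### 2.2 Margins and Examples

**Corollary 1.** *Let $\mathcal K$ be rich, let $H_{\mathcal K}$ satisfy (3), and let $\rho_X$ be nonatomic. Every solution with $\lambda=0$ satisfies*
$$\frac1n\|f_{\mathbf z}\|_{\mathcal K}^2\longrightarrow\int(1-f_\rho^2)\,d\rho_X\quad\text{in probability.}$$

On noisy data the learned margin $1/\|f_{\mathbf z}\|_{\mathcal K}$ thus has order $n^{-1/2}$, with a leading constant that does not depend on $\mathcal K$.

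**Example 1.** *Every rich set of finite pseudo-dimension is self-regularizing. This covers mixtures of Gaussians with arbitrary widths or arbitrary covariance matrices.*

**Example 2.** *On $[0,1]^d$ consider the kernels*
$$\exp\big(-|\Phi(x)-\Phi(t)|^2-\sigma|x-t|^2\big),$$
*where $\sigma>0$ and the feature map $\Phi:[0,1]^d\to\mathbb R^k$ ranges over a centered Hölder ball of smoothness $\alpha>d$. This set is self-regularizing.*

For the last example let $\Omega_d(u)=\mathbb E\cos(u\xi_1)$, with $\xi$ uniform on the unit sphere of $\mathbb R^d$. Every continuous radial kernel on $\mathbb R^d$ with unit diagonal is a mixture of the kernels $\Omega_d(\sigma|x-t|)$, $\sigma\ge0$ (Schoenberg, 1938).

**Example 3.** *The set $\{\Omega_d(\sigma|x-t|):\sigma\ge0\}$ is self-regularizing if and only if $d\ge2$.*

## 3 Covering the Convex Hull by Positive Chaining

Here kernels are identified with their Gram matrices on $\mathbf x$. We write $|\cdot|$ for the Euclidean norm, $\preceq$ for the semidefinite order, and $A^+$, $A^-$ for the positive and negative parts of a symmetric matrix $A=A^+-A^-$. Note that $\|K-K'\|_F=\sqrt2\,N\,d_{\mathbf x}(K,K')$.

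Ordinary chaining increments are indefinite, and so they are not kernels. Thresholding the spectrum at each scale makes their negative parts small in trace.

Put $\theta=2^{-k_0}$ and $t_k=2^{-k}N$. Let $k_1>k_0$ be the least integer with $3t_{k_1}\le\eta$, so that $t_{k_1}>\eta/6$. Sums over $k$ in this section run over $k_0<k\le k_1$.

**Lemma 1.** *There is an orthogonal projection $P$ of rank at most $\theta^{-1}e^{H_{\mathcal K}(\theta)}$ with the following property. To each $K\in\mathcal K$ one can assign matrices $0\preceq S_k\preceq9t_kI$ whose sum $S=\sum_kS_k$ satisfies*
$$K\preceq NP+S+\eta I,\qquad\sum_i(S_{ii}-1)_+\le13\sqrt\theta\,N. \tag{7}$$
*As $K$ varies, $S_k$ takes at most $\exp(2H_{\mathcal K}(2^{-k}))$ values.*

**Proof.** Let $K_k$ be a nearest point to $K$ in a minimal $2^{-k}$-cover. Set
$$A_k=(K_k-t_kI)^+,\qquad D_k=A_k-A_{k-1},\qquad S_k=D_k^+ .$$
The matrix $S_k$ is determined by $(K_{k-1},K_k)$, which gives the count. We have $\|K-A_k\|_{op}\le(\sqrt2+1)t_k\le3t_k$, and hence $\|D_k\|_{op}\le9t_k$.

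Since $\operatorname{tr}K_k=N$, the rank of $A_k$ is at most $2^k$. Let $P$ project onto the span of the ranges of all possible $A_{k_0}$. Then $A_{k_0}\preceq NP$, and
$$K\preceq A_{k_1}+\eta I=A_{k_0}+\sum_kD_k+\eta I\preceq NP+S+\eta I .$$

For the diagonal estimate, observe that
$$D_k\succeq R_k:=(K_k-t_{k-1}I)^+-(K_{k-1}-t_{k-1}I)^+ .$$
The rank of $R_k$ is at most $2^k$. The map $A\mapsto A^+$ is the Frobenius projection onto a convex cone, so $\|R_k\|_F\le\|K_k-K_{k-1}\|_F\le3\sqrt2\,t_k$. By monotonicity of eigenvalues,
$$\operatorname{tr}D_k^-\le\operatorname{tr}R_k^-\le2^{k/2}\|R_k\|_F\le5\cdot2^{-k/2}N .$$
Finally,
$$S=A_{k_1}-A_{k_0}+\sum_kD_k^-\preceq K_{k_1}+\sum_kD_k^- .$$
As $K_{k_1}$ has unit diagonal, $\sum_i(S_{ii}-1)_+\le\sum_k\operatorname{tr}D_k^-\le13\sqrt\theta\,N$. □

We now apply Maurey's sampling method (Pisier, 1981) separately at each scale.

**Proof of Theorem 2.** Let $\nu_k=\lceil9t_k/\eta^2\rceil\le18t_k/\eta^2$. Consider all matrices $S'=\sum_kS_k'$ in which $S_k'$ is an average of $\nu_k$ possible values of $S_k$, with repetition allowed. Take an $\eta\sqrt N$-net of the ball of radius $N$ in the range of $P$, with at most $(3N/\eta)^{\operatorname{rank}P}$ points. Let $\mathcal P$ consist of the pairs $(S'+\eta I,w)$ that satisfy (5) and have $w$ in this net.

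The logarithm of the number of matrices $S'$ is at most $2\sum_k\nu_kH_{\mathcal K}(2^{-k})$. Since
$$2^{-k}H_{\mathcal K}(2^{-k})\le2\int_{2^{-k-1}}^{2^{-k}}H_{\mathcal K}(\varepsilon)\,d\varepsilon,$$
this proves (4).

Let $\|g\|_{\mathcal K}^2\le N$. The reproducing property gives $gg^\top\preceq\|g\|_K^2K$. There are finitely many sequences $(S_k)_k$, so the probability distributions on them form a compact set. Averaging (7) and passing to limits gives one such distribution for which $\bar S=\mathbb ES$ satisfies
$$gg^\top\preceq\|g\|_{\mathcal K}^2(NP+\bar S+\eta I),\qquad\sum_i(\bar S_{ii}-1)_+\le13\sqrt\theta\,N .$$
Write $g=(NP+\bar S+\eta I)\beta$. Then
$$N|P\beta|^2+\beta^\top\bar S\beta+\eta|\beta|^2\le\|g\|_{\mathcal K}^2\le N. \tag{8}$$

Form a random $S'$ by drawing $\nu_k$ copies of $S_k$ for each $k$, all independently. Since $S_k^2\preceq9t_kS_k$, every vector $u$ satisfies
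$$\mathbb E|(S'-\bar S)u|^2\le\sum_k\frac{9t_k}{\nu_k}\,u^\top(\mathbb ES_k)u\le\eta^2u^\top\bar Su .$$
Apply this to $\beta$ and to the coordinate vectors. As $\operatorname{tr}\bar S\le14N$, we obtain
$$\mathbb E|(S'-\bar S)\beta|^2\le\eta^2N,\qquad\mathbb E\sum_i|S'_{ii}-\bar S_{ii}|\le\eta\sum_i\bar S_{ii}^{1/2}\le4\eta N .$$
By Markov's inequality, some realization has both $|(S'-\bar S)\beta|\le2\eta\sqrt N$ and $\sum_i|S'_{ii}-\bar S_{ii}|\le8\eta N$. For this realization, $L=S'+\eta I$ satisfies (5).

By (8), $|NP\beta|\le N$, so some $w$ in the net lies within $\eta\sqrt N$ of $NP\beta$. Then $g-w=L\beta+e$ with $|e|\le3\eta\sqrt N$. Using $|\beta|\le\sqrt{N/\eta}$,
$$\|g-w\|_L^2=\beta^\top L\beta+2\beta^\top e+e^\top L^{-1}e\le\|g\|_{\mathcal K}^2+(2\sqrt\eta+6\sqrt\eta+9\eta)N .$$
This proves (6). □

The next lemma shows where the two endpoints in (3) come from.

**Lemma 2.** *Suppose that $H_{\mathcal K}$ satisfies (3). Uniformly in $\mathbf x$, one can choose $\mathcal P$ so that $\log|\mathcal P|$, the right side of (5), and the error term in (6) are all $o(N)$.*

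*Moreover, for any $\kappa_N\to0$ there is a set $\mathcal Q$ of $e^{o(N)}$ vectors with the following property. If $(L,w)\in\mathcal P$ and $\|h\|_L^2\le\kappa_NN$, then $|h-\bar h|^2=o(N)$ for some $\bar h\in\mathcal Q$.*

**Proof.** For small $\varepsilon$ and $n=\lfloor e^{1/\varepsilon}\rfloor$, the interval in (3) contains $[\varepsilon/2,\varepsilon]$. Hence $\varepsilon H_{\mathcal K}(\varepsilon)\to0$.

Let $\theta$ be the largest power of two not exceeding $1/\log N$. Then $e^{H_{\mathcal K}(\theta)}=N^{o(1)}$. For fixed $\eta$, the integral in (4) is at most
$$\frac1NH_{\mathcal K}\Big(\frac\eta{12N}\Big)+\int_{1/N}^{1/\log N}H_{\mathcal K}(\varepsilon)\,d\varepsilon,$$
which tends to zero. Letting $\eta\to0$ slowly enough proves the first assertion.

For the second we use Sudakov's inequality (Ledoux and Talagrand, 1991, Theorem 3.18). It says that a set of Gaussian width $W$ has a Euclidean $r$-net with at most $\exp(CW^2/r^2)$ points. The ellipsoid $\{\|h\|_L^2\le\kappa_NN\}$ has $W^2\le\kappa_NN\operatorname{tr}L=O(\kappa_NN^2)$. Take $r^2=\sqrt{\kappa_N}\,N$ and form the union of these nets over $\mathcal P$. □

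## 4 Consistency of Near Minimizers

We first record some properties of the envelope. Let $s(a)$ be the minimizer in the definition of $\psi(a)$. Then $0\le s(a)\le(1-a)_+$, and $s(a)>0$ for $a<1$. Being a Moreau envelope, $\psi$ is convex, and its derivative $\psi'=-2s$ is $2$-Lipschitz. Define
$$\Gamma(\sigma,b)=\ell(b)+2\sigma b-\inf_{b'}\{\ell(b')+2\sigma b'\}\ge0 .$$
For $\sigma=s(a)$ the infimum is attained at $a+s(a)$. Therefore
$$s(a)^2-2s(a)(b-a)=\ell(b)-\psi(a)-\Gamma(s(a),b). \tag{9}$$

Put $\Psi_x(a)=\mathbb E[\psi(ya)\mid x]$, and let $f^*(x)$ be its least minimizer on $[-1,1]$. Since $\Psi_x'(-1)\le0\le\Psi_x'(1)$, we have $\Psi_x'(f^*(x))=0$. Hence $v=\int\Psi_x(f^*(x))\,d\rho_X\le1$. The excess risk
$$\Delta(x,a)=\Psi_x(a)-\Psi_x(f^*(x)),\qquad|a|\le1,$$
takes values in $[0,4]$ and is $4$-Lipschitz in $a$.

Convexity and smoothness give $\psi(a)\ge\psi(b)+\psi'(b)(a-b)+(s(a)-s(b))^2$. It follows that
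$$\mathbb E\big[(s(ya)-s(yf^*(x)))^2\mid x\big]\le\Delta(x,a). \tag{10}$$
Also $\Psi_x'(0)=-2s(0)f_\rho(x)$. So whenever $af_\rho(x)\le0$,
$$\Delta(x,a)\ge\Psi_x(0)-\Psi_x\big(s(0)f_\rho(x)\big)\ge s(0)^2f_\rho(x)^2. \tag{11}$$

Let $\pi$ denote truncation to $[-1,1]$, and let $G=\{x:|f_\rho(x)|<1\}$ be the region where labels are noisy. We write $\sum'$ for a sum restricted to indices with $x_i\in G$.

**Proof of Theorem 3.** Below, $o(n)$ denotes a deterministic sequence, and estimates containing it hold with probability tending to one. For (a) it suffices to work on the event $J(g)\le nv$. In both parts we may therefore assume that $J(g)\le nv+o(n)$.

*Step 1: reduction to finitely many kernels.* Draw an independent test sample $(x_i,y_i)$, $n<i\le2n$. The $2n$ inputs are almost surely distinct. Apply Lemma 2 to their unordered set $\mathcal X$, and index vectors and matrices by $\mathcal X$. There is a deterministic $M=nv+o(n)\ge0$ such that some pair in $\mathcal P$ satisfies
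$$\sum_{i\le n}\ell(y_ig(x_i))+\|g-w\|_L^2\le M. \tag{12}$$

*Step 2: an online sequence for each pair.* For $(L,w)\in\mathcal P$ and $0\le t\le n$, let
$$J_t(u)={\sum_{i\le t}}'\ell(y_iu(x_i))+\|u-w\|_L^2,\qquad C_t=\{u\in\mathbb R^{\mathcal X}:J_t(u)\le M\}.$$
The sets $C_t$ are closed, convex and decreasing. Let $\Pi_t$ be the projection onto $C_t$ in the norm $\|\cdot\|_L$, or the identity if $C_t$ is empty.

Set $u_0=w$. If $x_i\notin G$, set $u_i=u_{i-1}$. Otherwise set
$$a_i=y_i\,\pi u_{i-1}(x_i),\qquad s_i=s(a_i),\qquad u_i=\Pi_i\big(u_{i-1}+y_is_iL(x_i,\cdot)\big).$$
Thus $u_t\in C_t$ whenever $C_t$ is nonempty.

We have $s_iy_iu_{i-1}(x_i)\le s_ia_i$, because $s(1)=0$. For $u\in C_t$, $i\le t$ and $x_i\in G$, it follows that
$$\|u-u_i\|_L^2-\|u-u_{i-1}\|_L^2\le s_i^2-2s_i\big(y_iu(x_i)-a_i\big)+4\big(L(x_i,x_i)-1\big)_+ .$$
Sum over $i$, and use (9) and Lemma 2. This gives
$$\|u-u_t\|_L^2+{\sum_{i\le t}}'\big[\psi(a_i)+\Gamma(s_i,y_iu(x_i))\big]\le J_t(u)+o(n). \tag{13}$$

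*Step 3: a martingale estimate.* Condition on $\mathcal X$ and on the indicators of $x_i\in G$ for $i\le2n$. Reveal the training examples in $G$ in order. Given the past, the next input $x_i$ is uniform on the unrevealed points of $\mathcal X\cap G$, and its label has law $\rho(\cdot\mid x_i)$.

Let $B_i$ be the average of $\Delta(x,\pi u_{i-1}(x))$ over these unrevealed points. They include all test inputs in $G$, so
$$B_i\ge\frac1{2n}{\sum_{j>n}}'\Delta(x_j,\pi u_{i-1}(x_j)). \tag{14}$$

Put $s_i^*=s(y_if^*(x_i))$. The bounded variable $\psi(a_i)-\psi(y_if^*(x_i))$ has conditional mean $B_i$. By (10), the bounded variable $(s_i-s_i^*)^2$ has conditional mean at most $B_i$. Apply Azuma's inequality to both, with a union bound over $t\le n$ and the $e^{o(n)}$ pairs. The centered sums are then uniformly $o(n)$.

Outside $G$ we have $\psi(yf^*(x))=0$ almost surely. The law of large numbers therefore gives $\sum'_{i\le t}\psi(y_if^*(x_i))=tv+o(n)$, uniformly in $t$.

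Combining these facts with (13), we find a sequence $\kappa=\kappa_n\to0$, which we may take to be at least $1/n$, such that for all pairs, all $t\le n$ and all $u\in C_t$,
$$\|u-u_t\|_L^2+{\sum_{i\le t}}'\big[B_i+\Gamma(s_i,y_iu(x_i))\big]\le J_t(u)-tv+o(n)\le n-t+\kappa n. \tag{15}$$
For all pairs we also have
$${\sum_{i\le n}}'(s_i-s_i^*)^2\le{\sum_{i\le n}}'B_i+o(n). \tag{16}$$

From now on use the pair in (12), for which $g\in C_n$. Taking $u=g$ and $t=n$ in (15) gives $J_n(g)\ge nv-o(n)$. Since $J_n(g)\le J(g)+o(n)$, this proves (a). Together with (12) and (16), it also gives
$${\sum_{i\le n}}'B_i\le\kappa n,\qquad{\sum_{i\le n}}'(s_i-s_i^*)^2=o(n),\qquad\sum_{i\le n,\ x_i\notin G}\ell(y_ig(x_i))=o(n). \tag{17}$$

*Step 4: an accurate iterate near $g$.* Suppose that $\rho_X(G)>0$. Among the last $\lceil\sqrt\kappa\,n\rceil$ training indices, a fraction at least $\rho_X(G)/2$ have $x_i\in G$. By (17), one of these has $B_i=O(\sqrt\kappa)$; put $t=i-1$. If $\rho_X(G)=0$, put $t=n$.

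In both cases $n-t=o(n)$. With $h=g-u_t$, inequalities (14) and (15) give
$${\sum_{j>n}}'\Delta(x_j,\pi u_t(x_j))=o(n),\qquad\|h\|_L^2=o(n). \tag{18}$$

*Step 5: $h$ is small at noisy training points with the likelier label.* Let
$$T=\{(x,y):x\in G,\ yf_\rho(x)>0\}.$$
Let $\Sigma=(0,\infty)$ if $q>1$, and $\Sigma=(0,1/(2c))$ if $q=1$. For $\sigma\in\Sigma$, the convex function $\Gamma(\sigma,\cdot)$ has a unique zero, which depends continuously on $\sigma$. So for $\sigma$ in a compact subset of $\Sigma$ and $|b-b'|\ge\tau>0$, the sum $\Gamma(\sigma,b)+\Gamma(\sigma,b')$ is bounded below by a positive constant.

We claim that $s(yf^*(x))\in\Sigma$ on $T$. With $p=\mathbb P(y=1\mid x)\in(0,1)$, the equation $\Psi_x'(f^*(x))=0$ reads
$$p\,s(f^*(x))=(1-p)\,s(-f^*(x)).$$
The two values of $s$ cannot both vanish, so both are positive, and the likelier label has the strictly smaller one. For $q=1$ both are at most $1/(2c)$. This proves the claim.

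Both $g$ and $u_t$ lie in $C_t$. Applying (15) to each,
$${\sum_{i\le t}}'\big[\Gamma(s_i,y_ig(x_i))+\Gamma(s_i,y_iu_t(x_i))\big]=o(n).$$
Fix $\tau>0$. By the claim, the law of large numbers and (17), one compact subset of $\Sigma$ contains $s_i$ for all but $\tau n+o(n)$ of the training examples in $T$. By the last display, all but $o(n)$ of the remaining examples in $T$ have $|h(x_i)|<\tau$. As $\tau$ is arbitrary,
$$\sum_{i\le n}\mathbf 1_T(x_i,y_i)\min\{|h(x_i)|,1\}=o(n). \tag{19}$$

*Step 6: passage to the test sample.* By (18) and Lemma 2, there is a set $\mathcal Q$ of size $e^{o(n)}$, depending only on $\mathcal X$, that contains some $\bar h$ with $\sum_{x\in\mathcal X}|h(x)-\bar h(x)|=o(n)$.

We use Hoeffding's (1963) inequality for sampling without replacement. A sum of at most $n$ sampled values from $[0,1]$ differs from its mean by more than $\tau n$ with probability at most $2e^{-2\tau^2n}$.

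First condition on the unordered set of all $2n$ labelled examples. The training sample is a uniformly random half of it. A union bound over $\mathcal Q$ shows that (19) also holds on the test sample. With (18) and the Lipschitz property of $\Delta$, we obtain
$$\sum_{j>n}\mathbf 1_T(x_j,y_j)\,\Delta(x_j,\pi g(x_j))=o(n). \tag{20}$$

Next condition on $\mathcal X$, on the indicators of $x_i\in G$, and on all examples in $G$ in their order. This fixes every iterate $u_t$ for every pair. The training inputs outside $G$ are still a uniformly random subset of $\mathcal X\setminus G$ of given size, and this size differs from that of its complement by $o(n)$.

Apply Hoeffding's inequality on $\mathcal X\setminus G$ to the $e^{o(n)}$ functions $x\mapsto\Delta(x,\pi(u_t+\bar h)(x))$, obtained as the pair, $t$ and $\bar h$ vary. At a training point outside $G$ we have $\Delta(x_i,\pi g(x_i))\le\ell(y_ig(x_i))$. So (17) yields
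$$\sum_{j>n,\ x_j\notin G}\Delta(x_j,\pi g(x_j))=o(n). \tag{21}$$

Divide (20) and (21) by $n$ and take expectations. The summands are bounded, the test sample is independent of $g$, and the likelier label has probability at least $1/2$. Hence
$$\mathbb E\int_{\{f_\rho\ne0\}}\Delta(x,\pi g(x))\,d\rho_X\longrightarrow0 .$$
Since $\mathcal R(g)-\mathcal R^*\le\int_{\{gf_\rho\le0\}}|f_\rho|\,d\rho_X$, part (b) follows from (11) and the Cauchy–Schwarz inequality. □

## 5 Deriving the Entropy Criterion

### 5.1 Sufficiency

**Proof of Theorem 1(i).** Put $c_n=n\lambda_n$. The proof of Theorem 3 applies along any subsequence, so we may assume that $c_n\to c_\infty\in[0,\infty]$.

*The case $c_\infty<\infty$.* Scheme (1) minimizes
$$\tilde J(f)=\sum_i\phi(y_if(x_i))/c_n+\|f\|_{\mathcal K}^2,$$
where $0/0=0$ and $a/0=\infty$ for $a>0$. Choose the loss in Theorem 3 as follows.

- If $c_\infty>0$, take $\ell(a)=(1-a)_+^q/c_\infty$, with $q=2$ for the least square loss.
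- If $c_\infty=0$, take $\ell(a)=4(1-a)_+$. Then $s(a)=1-a$ and $\psi(a)=(1-a)^2$ on $[-1,1]$.

In either case $\ell\le(1+o(1))\phi/c_n+o(1)$ uniformly on $\mathbb R$. Thus $J\le(1+o(1))\tilde J+o(n)$.

Given $\tau>0$, choose $f_0$ with $\|f_0\|_{\mathcal K}<\infty$ and $\|f_0-f^*\|_{L^2(\rho_X)}<\tau$. Let $g_0$ equal $f_0$ off the sample, and let $g_0(x_i)=f^*(x_i)+y_is_i^*$, where $s_i^*=s(y_if^*(x_i))$. Since $\delta\in\overline{\mathcal K}$, with probability tending to one
$$\|g_0\|_{\mathcal K}\le\|f_0\|_{\mathcal K}+\tau\sqrt n+\Big(\sum_i(s_i^*)^2\Big)^{1/2}.$$
We have $y_ig_0(x_i)\le1$, with equality if $c_\infty=0$. Hence $\phi(y_ig_0(x_i))/c_n=(1+o(1))\,\ell(y_ig_0(x_i))$, and
$$\tilde J(g_0)\le\sum_i\psi(y_if^*(x_i))+O(\tau n)+o(n).$$
As $\tau$ is arbitrary, $J(f_{\mathbf z})\le n(v+o_P(1))$. Theorem 3(b) now applies.

*The case $c_\infty=\infty$.* Comparison with the zero function gives $\|f_{\mathbf z}\|_{\mathcal K}^2=O(1/\lambda_n)=o(n)$. By Lemma 2, the values of $f_{\mathbf z}$ on the training and test inputs lie within $o(\sqrt n)$ of one of $e^{o(n)}$ vectors $w+\bar h$. As in Step 6, the training and test averages of $\phi(y\,\pi f_{\mathbf z}(x))$ differ by $o_P(1)$.

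Truncation does not increase the loss. Comparing $f_{\mathbf z}$ with fixed functions of finite norm, and using richness and $\lambda_n\to0$, we obtain
$$\mathbb E\int\phi(y\,\pi f_{\mathbf z}(x))\,d\rho\longrightarrow\inf_f\int\phi(yf(x))\,d\rho .$$
For a convex loss with $\phi'(0)<0$, this implies convergence of the misclassification error to $\mathcal R^*$ (Bartlett et al., 2006, Theorems 1 and 2). □

**Proof of Corollary 1.** In the case $c_\infty=0$ above, $v=\int(1-f_\rho^2)\,d\rho_X$. If $\lambda=0$, then $J(f_{\mathbf z})=\|f_{\mathbf z}\|_{\mathcal K}^2$. Combine the upper bound just proved with Theorem 3(a). □

### 5.2 Necessity

We construct kernels under which all bounded histograms on $m$ cells have small norm. With $m$ examples, the scheme then behaves like a histogram rule with one observation per cell on average.

**Proof of Theorem 1(ii).**

*Step 1: choice of scales.* We may replace $H$ by $\min\{H,1/\varepsilon\}$. Indeed, either this leaves $H$ unchanged near zero, or the new function has integral at least $1/2$ over $[\varepsilon/2,\varepsilon]$ for arbitrarily small $\varepsilon$. In both cases (3) still fails.

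For $k\ge1$ let $b_k\le2^k$ be the least power of two with $b_k\ge H(2^{-k})$. Since (3) fails, there is $\omega>0$ such that, for arbitrarily large $n$,
$$\sum_{k:\ \log n\le2^k\le2n}2^{-k}b_k\ge4\omega .$$
Delete the indices with $b_k<\omega\log n$, which removes at most $2\omega$ from the sum. Among the remaining indices with a common value of $b_k$ keep only the smallest, which removes at most half of what is left.

Each term is at most one. After further deletions we therefore have a set $I$ on which the $b_k$ are distinct powers of two and
$$\omega\log n\le b_k\le2n,\qquad\omega\le\sum_{k\in I}2^{-k}b_k\le\omega+1. \tag{22}$$

Fix a power of two $A\ge\max\{1,12\cdot200^2/\omega\}$. Let $m$ be the power of two in $[2An,4An)$, and put $a_k=2^{-k-2}$. Letting $n$ run through a sparse sequence, we obtain levels $(I_j,m_j)$ such that the $I_j$ are disjoint, the $m_j$ increase, and
$$\sum_{k\in I_{j+1}}a_k\le m_j^{-2}. \tag{23}$$

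*Step 2: the kernels.* Fix a level $(I,m)$, and divide $[0,1)$ into $m$ equal cells. For $k\in I$, group the cells into $Ab_k$ blocks of equal size.

By Carathéodory's theorem there is a random sign vector $\xi$, of the length of one block, that has the same moments up to order four as independent signs and takes at most $m^4+1$ values. Let $F_k$ consist of the cellwise constant functions obtained by choosing one value of $\xi$ and placing either $\xi$ or $-\xi$ on each block. By (22),
$$\log|F_k|\le Ab_k\log2+\log(m^4+1)\le Cb_k, \tag{24}$$
where $C$ does not depend on the level.

Let $\mathcal K$ consist of $\delta$, the Gaussian $K_0(x,t)=e^{-|x-t|^2}$, and all kernels
$$\Big(1-\sum_{k\in I_j}a_k\Big)\delta(x,t)+\sum_{k\in I_j}a_kh_k(x)h_k(t),\qquad j\ge1,\ h_k\in F_k .$$
This set is rich. It is also countable, so measurable solutions exist: one may search through the rational convex combinations that give positive weight to $\delta$.

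*Step 3: entropy and chaos complexity.* Two kernels of one level are uniformly within $\varepsilon$ of each other if they share all $h_k$ with $2^{-k}\ge\varepsilon$. The corresponding $b_k$ are distinct powers of two, so their sum is at most $4H(\varepsilon)$. At most $\log_2(1/\varepsilon)$ levels contain such a $k$, and the kernels of all other levels are within $\varepsilon$ of $\delta$. With (24), this gives $H_{\mathcal K}=O(H)$.

For any points $x_1,\dots,x_N$, put $Z_k=\max_{h\in F_k}N^{-1}(\sum_i\epsilon_ih(x_i))^2$. Hoeffding's inequality gives $\mathbb E(Z_k-2\log(2|F_k|))_+\le2$. Consequently
$$\mathbb E\sup_{K\in\mathcal K}\frac{\epsilon^\top K\epsilon}N\le2+\sup_j\sum_{k\in I_j}2a_k\log(2|F_k|)+2\sum_ka_k .$$
The right side is bounded by (22) and (24). Since the kernels are positive semidefinite with unit diagonal, $\hat{\mathcal U}_N(\mathcal K)$ is bounded as well.

*Step 4: histograms have small norm.* Fix a level $(I,m)$. For $u\in\mathbb R^m$, let $u_B$ be its restriction to a block $B$. Hölder's inequality and the moments of $\xi$ give $\mathbb E|\langle\xi,u_B\rangle|\ge|u_B|/\sqrt3$. Therefore
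$$\max_{h\in F_k}\langle h,u\rangle\ge\sum_B\frac{|u_B|}{\sqrt3}\ge r_k\|u\|_1,\qquad r_k^2=\frac{Ab_k}{3m}.$$
By separation, the convex hull of $F_k$ contains $r_k[-1,1]^m$.

Let $z$ be cellwise constant with $|z|\le1$. Choose random $h_k\in F_k$ with mean $r_kz$. Then $\mathbb E\,h_k\otimes h_k\succeq r_k^2\,z\otimes z$. The corresponding mixture of kernels dominates $(\sum_{k\in I}a_kr_k^2)\,z\otimes z$, and so
$$\|z\|_{\mathcal K}^2\le\Big(\sum_{k\in I}a_kr_k^2\Big)^{-1}\le\frac{12m}{A\omega}\le\frac m{200^2}. \tag{25}$$

*Step 5: the solution overfits.* Take a sample of size $m=m_j$, with $j$ large. For cellwise constant $z$, put
$$V(z)=\sum_i(1-y_iz(x_i))_+^2 .$$
In each cell this is minimized by the mean label $z^*$, taken to be zero in empty cells. We have $V(z^*)=\sum_i(y_i-z^*(x_i))^2\le m$.

Changing $z^*$ to $y_i$ at each $x_i$ gives a function that is feasible for every loss in (2). By (25), any solution with $\lambda=0$ therefore satisfies
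$$\|f_{\mathbf z}\|_{\mathcal K}\le\sqrt{V(z^*)}+\big(\tfrac1{200}+o(1)\big)\sqrt m. \tag{26}$$

By (23), each convex combination of kernels in $\mathcal K$ has the form $\alpha\delta+\alpha_0K_0+K'+K''$. Here $\alpha,\alpha_0\in[0,1]$, the kernel $K'$ is constant on products of cells and has diagonal at most one, and the kernel $K''$ has diagonal at most $m^{-2}$. The first three terms range over a compact finite-dimensional set, so every $K\in\overline{\mathcal K}$ has the same form.

Choose $K$ with $\|f_{\mathbf z}\|_K\le\|f_{\mathbf z}\|_{\mathcal K}+1\le2\sqrt m$. Decompose $f_{\mathbf z}$ into four corresponding parts whose squared norms sum to $\|f_{\mathbf z}\|_K^2$ (Aronszajn, 1950). The Gaussian part varies by at most $3/\sqrt m$ on each cell, and the last part is bounded by $2/\sqrt m$. Hence
$$\sup_x|f_{\mathbf z}(x)-e(x)-z(x)|\le5/\sqrt m,\qquad\|e\|_\delta\le\|f_{\mathbf z}\|_{\mathcal K}+1,$$
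for some countably supported $e$ and some cellwise constant $z$.

Since $y_if_{\mathbf z}(x_i)\ge1$ for all $i$, we obtain $\sqrt{V(z)}\le\|f_{\mathbf z}\|_{\mathcal K}+6$. By (26),
$$V(z)-V(z^*)\le(0.010025+o(1))\,m .$$

Consider the cells that contain exactly one example, and whose example has label $-1$. Their expected number is $m(1-1/m)^{m-1}/4>0.0919\,m$. Each such cell with $z>-1/2$ contributes at least $1/4$ to $V(z)-V(z^*)$, so there are at most $(0.0401+o(1))m$ of these. On the others, $f_{\mathbf z}<0$ almost everywhere. As $f_\rho=1/2$,
$$\mathbb E\,\mathcal R(f_{\mathbf z})-\mathcal R^*\ge\tfrac12(0.0919-0.0401)-o(1),$$
which exceeds $1/40$ for large $j$. □

### 5.3 Proofs of the Examples

We use two standard estimates (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.7.1). A class of pseudo-dimension $D$ that is bounded by $R\ge1$ has uniform $L^2$ entropy $O((D+1)\log(2R/\varepsilon))$. A Hölder ball of smoothness $\alpha$ on $[0,1]^d$ has entropy $O(\varepsilon^{-d/\alpha})$ in the supremum norm.

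**Proof of Examples 1 and 2.** The first estimate proves Example 1. Gaussians with arbitrary covariance have finite pseudo-dimension because their logarithms lie in a finite-dimensional linear space.

In Example 2, the map $u\mapsto e^{-|u|^2}$ is Lipschitz. Covering the two factors of the kernel separately gives $H_{\mathcal K}(\varepsilon)=O(\varepsilon^{-d/\alpha})$, which is integrable. Taking $\Phi=0$ shows that the set is rich. □

**Proof of Example 3.** The set is rich because $\overline{\mathcal K}$ contains the Gaussians.

For $d\ge2$, the function $\Omega_d$ is $1$-Lipschitz and is $O(u^{-1/2})$ at infinity. It is therefore within $\varepsilon$ of $\Omega_d(\min\{u,R\})$ for some $R=O(\varepsilon^{-2})$. The functions $\min\{\sigma|x-t|,R\}$ are monotone in $\sigma$, so they have pseudo-dimension one. Hence $H_{\mathcal K}(\varepsilon)=O(\log(2/\varepsilon))$, and Theorem 1(i) applies.

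For $d=1$ we have $\Omega_1=\cos$. Take the distribution in Theorem 1(ii). By Kronecker's theorem, there is almost surely a least integer $\sigma\ge n$ with $y_i\cos(\sigma x_i)\ge1-1/n$ for all $i$. Every function feasible for the hard margin problem has norm at least one, and $\cos(\sigma x)$ has norm at most one. So $\cos(\sigma x)/(1-1/n)$ is a solution. Its error tends to $1/2$, whereas $\mathcal R^*=1/4$. □

## 6 Related Work and Discussion

The entropy $H_{\mathcal K}$ and its first-power integral come from Ying and Campbell (2010), where they bound the Rademacher chaos. Here the same integrand arises as the cost of describing a sampled kernel. Scales above $1/\log n$ occupy a subspace of negligible dimension, and scales well below $1/n$ are absorbed by a small multiple of the identity. Theorem 1(ii) shows that the entropy hypothesis cannot be replaced by the bounded chaos complexity that it was introduced to prove.

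At margin $\gamma$, Srebro and Ben-David (2006) obtained an estimation error of order $\sqrt{(D+\gamma^{-2})/n}$, up to logarithms, for sets of pseudo-dimension $D$. Cortes et al. (2010) obtained $\sqrt{\log m/(n\gamma^2)}$ for convex combinations of $m$ kernels. By Corollary 1, neither expression tends to zero for the hard margin SVM on noisy data. Consistency in this regime depends on leading constants, which Theorem 2 preserves.

Lanckriet et al. (2004) observed that learning the weight of the identity matrix amounts to learning the parameter of a 2-norm soft margin SVM. A related identity links covariance fitting with the square-root Lasso (Stoica et al., 2014). These identities explain how regularization can arise from the kernel. They do not prevent the optimizer from fitting the noise with other kernels, as it does in Section 5.2.

Interpolation with one standard kernel is often inconsistent in mean square in fixed dimension. Rakhlin and Zhai (2019) proved this for the Laplace kernel in odd dimensions, even with a data-dependent bandwidth. See also Beaglehole et al. (2023) and Karhadkar et al. (2026).

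The closest published positive result that we know is due to Haas et al. (2023). They obtain consistent interpolation by adding to a universal kernel a spike whose height and width follow prescribed sequences, under a small ball condition on $\rho_X$. In Theorem 1 the kernel set does not depend on $n$, and the data determine all weights and widths. Haas et al. also prove rates, as do Chhor et al. (2022) for interpolating local polynomial estimators. We prove no rates here. For minimum norm interpolation in general norms, see Kur and Bizeul (2026) and Barzilai and Shamir (2026).

Several ingredients of the proof are borrowed. The Moreau envelope appears as an effective loss in Zhou et al. (2022), for Gaussian covariates. The squared hinge loss plays that role for maximum margin classifiers in Shamir (2022). Step 2 of Section 4 is a projected form of the passive-aggressive update (Crammer et al., 2006), and Step 3 follows the online-to-batch method (Cesa-Bianchi et al., 2004). The steps specific to this paper are the positive chaining of Lemma 1, the passage from the online iterates to every near minimizer, and the multiscale construction of Section 5.2.

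## 7 Conclusion

Condition (3) is the exact entropy condition under which all rich sets of kernels with unit diagonal can be learned without regularization, for the losses in (2) and nonatomic input distributions. The results leave three questions open.

- The criterion treats all sets of a given entropy together. It remains to characterize individual self-regularizing sets. Theorem 1(ii) rules out bounded chaos complexity as the answer.
- Theorem 2 is quantitative, but Theorem 3 is asymptotic. It would be useful to relate the worst-case excess error to the size of the integral in (3).
- Our proof uses the fact that the loss vanishes at a finite margin. The logistic and exponential losses need a further argument.
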